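# Stable Optimal Flow Transport: Near-Optimal Flows with Subpolynomial Lipschitz Constant on Undirected, Uncapacitated Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Flow Transport (OFT) replaces the marginal constraints of optimal transport by flow balance constraints on a graph, and has been proposed as a layer for neural networks. Such a layer should be both accurate and stable. However, the exact solution and its entropic regularization can amplify a change of the supplies by a factor $\Omega(N)$ on an $N$-node cycle, while linear routing maps must lose a factor $\Omega(\log N)$ in cost on some graphs. In this paper, we prove that accuracy and stability are compatible. For every fixed $\delta>0$ and every connected undirected graph with positive edge lengths and no capacities, there is a map from supplies to flows that satisfies flow balance exactly, costs at most $1+\delta$ times the optimum, and is $N^{o(1)}$-Lipschitz from the 1-Wasserstein norm to the length-weighted $\ell_1$ norm. The constant is polylogarithmic for graphs of bounded doubling dimension and polynomial aspect ratio. The proof embeds an arbitrary metric, with expected stretch $1+\delta$, into a hierarchy whose cells communicate through $N^{o(1)}$ portals. It then solves a smoothed entropic flow problem in each cell, in such a way that the losses at different scales add instead of multiplying. The map is explicit, but we do not bound the time needed to evaluate it.

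## 1 Introduction

Entropic regularization has made Optimal Transport (OT) a standard component of learning systems (Cuturi, 2013). It gives a fast iteration, and it turns the solution of a linear program into a smooth function of the input. Shi et al. (2025) carry this approach to general graphs under the name Optimal Flow Transport, and suggest using their solver as a layer whose output satisfies flow balance. For this use, smoothness has to be quantitative. Moving a little supply over a short distance should reroute only a little flow.

Neither exact nor entropic OFT has this property. On a cycle, moving a sink by two edges can send the whole optimal flow around the other side. Entropic regularization removes the kinks of the solution map, but its Lipschitz constant is still linear in the number $N$ of nodes (Section 4). At the other extreme, oblivious routing gives a linear map with Lipschitz constant $O(\log N)$, whose cost can be $\Omega(\log N)$ times the optimum. This leaves a basic question: can a nearly optimal flow depend stably on the supplies?

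The difficulty comes from the presence of many distance scales. Short flows determine which mass is left for long flows, and long flows determine which short flows are worthwhile. If one solves the scales in turn and each loses even a constant factor in stability, the total loss is polynomial.

We answer the question positively for undirected graphs without capacities. This paper contributes:

- **Stable near-optimal flows.** For fixed $\delta$, every such graph has a $(1+\delta)$-optimal solver with Lipschitz constant $\exp\big(O(\log^{2/3}N\,(\log\log N)^{1/3})\big)$, whatever the edge lengths (Theorem 1).
- **A portal decomposition of general metrics.** For fixed $\delta$, every $N$-point metric embeds with expected stretch $1+\delta$ into a tree of pieces of aspect ratio $N^{o(1)}$, glued along $N^{o(1)}$ portals each (Theorem 2). No assumption on dimension is needed.
- **Lower bounds.** Exact and entropic OFT can have Lipschitz constant $\Omega(N)$. For any solver, some dependence on $N$ and on $\delta$ is unavoidable (Proposition 3).

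## 2 Related Works and Background

**Optimal Flow Transport.** Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge3$ nodes and edge lengths $\mathbf D_{ij}=\mathbf D_{ji}>0$. Let $d$ be its shortest-path metric. The aspect ratio $\Phi$ is the largest distance divided by the smallest positive one. A flow is a nonnegative matrix supported on the edges. For a supply vector $\mathbf s$ with $\langle\mathbf s,\mathbf 1\rangle=0$, OFT is the problem

$$W(\mathbf s)=\min_{\mathbf P}\ \langle\mathbf D,\mathbf P\rangle\quad\text{s.t.}\quad \mathbf P\mathbf 1-\mathbf P^\top\mathbf 1=\mathbf s .\tag{1}$$

The function $W$ is a norm, and $W(\mathbf a-\mathbf b)$ is the 1-Wasserstein distance. Entropic OFT adds $\epsilon\sum\mathbf P_{ij}(\ln \mathbf P_{ij}-1)$ to the objective. Shi et al. (2025) and Peyré (2026) give Sinkhorn-type iterations for entropic flow problems.

**Oblivious Routing.** Random tree embeddings (Fakcharoenphol et al., 2004) give a linear map from supplies to signed flows of cost $O(\log N)W(\mathbf s)$. Such maps are used as preconditioners to compute $(1+\delta)$-optimal flows (Sherman, 2017; Zuzic et al., 2022; Fox, 2023). These works bound running time and cost, but not the Lipschitz constant of the resulting nonlinear map. We know of no earlier subpolynomial bound for near-optimal flows on general graphs.

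**Stability of Transport and of Algorithms.** Quantitative stability of OT maps is of Hölder type (Mérigot et al., 2020). For entropic OT, there are stability estimates whose constants deteriorate as the regularization vanishes (Eckstein & Nutz, 2022; Carlier et al., 2024). Kumabe & Yoshida (2023) design graph algorithms that are Lipschitz in the edge weights.

**Sources of the Techniques.** The closest work in method is Gima et al. (2025), who stabilize dynamic programs on graphs of bounded treewidth by making randomized choices from the top down. Portals are due to Arora (1998) and, for doubling metrics, Talwar (2004). Andoni et al. (2014) represent the transport cost of a cell as a convex function on its portals. Our random partition modifies that of Calinescu et al. (2001), and its analysis by volume ratios follows Fakcharoenphol et al. (2004) and Mendel & Naor (2007). We also use smoothing by random perturbation (Berthet et al., 2020), the lattice argument of Topkis (1978), and the $\ell_1$ contraction principle of Crandall & Tartar (1980).

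## 3 Methodology

### 3.1 Stable Optimal Flow Transport

**Formulation of Stable OFT** We measure changes of flow by $\|\mathbf P\|=\sum_{ij}\mathbf D_{ij}|\mathbf P_{ij}|$, which for a flow is its cost. We use the same notation in every graph.

**Definition 1.** A map $F$ is a *$(\delta,L)$-stable solver* if, for all supply vectors $\mathbf s,\mathbf s'$, the flow $F(\mathbf s)$ is feasible for Eq. 1 and

$$\|F(\mathbf s)\|\le(1+\delta)W(\mathbf s),\qquad \|F(\mathbf s)-F(\mathbf s')\|\le L\,W(\mathbf s-\mathbf s').$$

All constants in $O(\cdot)$ are absolute. We write

$$\Lambda=\Big(\delta^{-1}\,\ln^2N\,\ln(\delta^{-1}\ln N)\Big)^{1/3}.$$

**Theorem 1.** *Let $G$ be a connected undirected graph with $N\ge3$ nodes, positive lengths and no capacities, and let $0<\delta\le1/2$.*

*(a) $G$ has a $(\delta,L)$-stable solver with $L\le e^{O(\Lambda)}$.*

*(b) If $d$ has doubling dimension at most $k$, where $k\ge1$, one can take $L\le(\delta^{-1}\ln N)^{O(k)}(1+\ln\Phi)^5$.*

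Used as a layer, $F$ is differentiable almost everywhere, and its Jacobian has operator norm at most $L$. Used on changing supplies, it keeps a near-optimal flow that is independent of the history, and each update reroutes at most $L$ times the minimum needed to restore balance.

The next three subsections construct $F$. The proof is assembled in Appendix D.

### 3.2 Portal Hierarchies

**Definition 2.** A *portal hierarchy* of width $B$ and height $h$ is a rooted tree whose leaves, all at depth $h$, are the nodes of $G$. Its tree nodes are called *cells*, and they carry the following data.

- Each cell $C$ has a nonempty set $\Pi_C$ of at most $B$ *portals*. A portal is a separate copy of a node of $G$. The only portal of a leaf is the leaf itself.
- Each internal cell has a *toll* $t_C>0$, no larger than the toll of its parent.
- The *band* of an internal cell $C$ is the complete graph on $Q_C=\Pi_C\cup\bigcup_c\Pi_c$, where $c$ ranges over the children of $C$. Its lengths are $\ell_{pq}=d(p,q)+t_C$, and we require $\ell_{pq}\le Bt_C$.

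We write $H$ for the union of all bands, $d_H$ for its metric and $W_H$ for its optimal flow cost.

A cell may have very many children. Only its interface and the range of lengths in its band are bounded.

**Theorem 2.** *Let $0<\delta\le1/2$. There is a random portal hierarchy of height $h\le1+\ln\Phi$, taking finitely many values, such that*

$$\mathbb E\,d_H(x,y)\le(1+\delta)\,d(x,y)\qquad\text{for all }x,y\in\mathcal V .$$

*Any one of the following can be guaranteed:*

*(a) $B\le e^{O(\Lambda)}$;*

*(b) $B\le(\delta^{-1}\ln N)^{O(k)}$, if $d$ has doubling dimension at most $k$, where $k\ge1$;*

*(c) every cell has one portal, and $B\le N^{O(1/\delta)}$.*

The proof is in Appendix A. We carve balls around the nodes in random order, with radii that decrease polynomially along the order. The decrease limits the cutting probability at each single scale, however fast the volume grows there. A few portals serve a node well at every scale where its volume growth is moderate, and the other scales are rare.

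### 3.3 Entropic Flow Transport inside One Band

Fix a hierarchy. By enlarging $B$, we may assume $B\ge20\ln N$.

**Value Functions** Choose a base portal $o_C\in\Pi_C$ in every cell. We encode the supplies by the numbers $\sigma_c=\sum_{x\in c}\mathbf s_x$, one for each non-root cell, where the sum is over the leaves of $c$. From now on $\sigma$ may be any real vector. Define

$$\beta_C=\sum_{c\text{ child of }C}\sigma_c(\mathbf 1_{o_c}-\mathbf 1_{o_C}),\qquad w_c=t_C|\sigma_c|+\|\sigma\|_c,\qquad \|\sigma\|_C=\sum_{c\text{ child of }C}w_c .$$

Here $\|\sigma\|_c=0$ at a leaf, and $w_{\rm root}=\|\sigma\|_{\rm root}$. If $\sigma$ encodes $\mathbf s$, then $\sum_C\beta_C=\mathbf s$.

Let $H_C$ be the union of the bands of $C$ and its descendants, and let $\bar\beta_C$ be the sum of their vectors $\beta$. Let $Z_C$ be the space of vectors on $\Pi_C$ with sum zero. For $z\in Z_C$, let $V_C(z)$ be the minimum cost of a flow in $H_C$ with supply $\bar\beta_C-z$. At a leaf, $Z_C=\{0\}$ and $V_C=0$.

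Write $T_C(y)$ for the minimum cost of a flow with supply $y$ in the band of $C$. Splitting a flow between this band and the graphs $H_c$ gives

$$V_C(z)=\min_{z_c\in Z_c}\Big\{T_C\Big(\beta_C-z+\sum_cz_c\Big)+\sum_cV_c(z_c)\Big\}.\tag{2}$$

Primes always refer to a second input.

**Proposition 1.** *(a) $|V_C(z)-V'_C(z')|\le B\|\sigma-\sigma'\|_C+Bt_C\|z-z'\|_1$ for every internal cell $C$.*

*(b) If $\sigma$ encodes $\mathbf s$, then $V_{\rm root}(0)=W_H(\mathbf s)$ and $\|\sigma\|_{\rm root}\le2W_H(\mathbf s)$.*

*(c) Every minimizer in Eq. 2 satisfies $\|z_c\|_1\le\mu_c:=4Bw_c/t_C$.*

The proof is in Appendix B.

**Formulation of the Band Problem** We now solve Eq. 2 approximately and stably. Rescale lengths so that $t_C=1$, put $n=|Q_C|$, and fix $0<\gamma\le1/B$. Give the nodes of the band the masses

$$m^0_p=\mu_c\quad(p\in\Pi_c),\qquad m^0_p=|z_p|+\mathbf 1[p=o_C]\sum_c|\sigma_c|\quad(p\in\Pi_C).$$

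Let $M=\sum_pm^0_p$ and $m_p=m_p^0+M/n$. The added mass keeps idle nodes in the problem, much as the virtual flows of Shi et al. (2025) do. If $M=0$, all outputs are zero.

Otherwise, each child $c$ responds to potentials $\varphi$ on its portals through

$$U_c(\varphi)=\max_{x\in Z_c,\ \|x\|_\infty\le\mu_c}\{\langle\varphi,x\rangle-V_c(x)\},\qquad \bar U_c(\varphi)=\mathbb E\,U_c(\varphi+\xi),$$

where $\xi$ is uniform on $[-\gamma,\gamma]^{\Pi_c}$. The edges carry the entropic flows

$$f_{pq}(\varphi)=\frac{M}{n^2}\exp\frac{\varphi_q-\varphi_p-\ell_{pq}}{\gamma}.$$

Let $\varphi\in\mathbb R^{Q_C}$ minimize

$$J(\varphi)=\langle\beta_C-z,\varphi\rangle+\sum_c\bar U_c(\varphi)+\gamma\sum_{p\ne q}f_{pq}(\varphi)+\gamma B\sum_pm_p\ln\cosh(\varphi_p/B).\tag{3}$$

The last term lets each node leak the small amount $e_p=\gamma m_p\tanh(\varphi_p/B)$. These leaks absorb a perturbation before it can travel far.

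The outputs are $z_c=\nabla\bar U_c(\varphi)$ and a flow $g$. This flow is $f(\varphi)$ together with $e_p$ units from $o_C$ to each $p\ne o_C$, sent in the reverse direction when $e_p<0$.

**Proposition 2.** *The outputs are well defined, $z_c\in Z_c$, $\|z_c\|_\infty\le\mu_c$, and $g$ has supply $\beta_C-z+\sum_cz_c$. In the original units of length,*

$$\|g\|+\sum_cV_c(z_c)\le V_C(z)+20\gamma B^3\big(\|\sigma\|_C+t_C\|z\|_1\big),\tag{4}$$

$$\|g-g'\|+t_C\sum_c\|z_c-z_c'\|_1\le O(B^6\gamma^{-3})\big(\|\sigma-\sigma'\|_C+t_C\|z-z'\|_1\big).\tag{5}$$

The proof is in Appendix C. Neither bound depends on the number of children.

### 3.4 Combining the Scales

Applying Eq. 5 at every level would raise its constant to the power $h$. We avoid this by averaging over the boundary data passed to each child. Let $\zeta_c\in Z_c$ have independent coordinates, uniform on $[-\alpha_c,\alpha_c]$ with $\alpha_c=\gamma w_c/t_C$, at the portals other than $o_c$. Its coordinate at $o_c$ makes the sum zero.

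---
**Algorithm 1** The flow $F_C(z)$ in $H_C$

**Input:** a cell $C$, supplies $\sigma$, boundary data $z\in Z_C$.

1. If $C$ is a leaf, return $0$.
2. Minimize Eq. 3 to obtain $g$ and the vectors $z_c$.
3. Return $g+\sum_c\mathbb E\,F_c(z_c+\zeta_c)$.

---

**Theorem 3.** *Let $H$ have width $B\ge20\ln N$ and height $h$, let $0<\delta\le1/2$, and set $\gamma=\delta/(300hB^5)$. For supplies on the leaves, $\mathbf s\mapsto F_{\rm root}(0)$ is a $(\delta,L)$-stable solver on $H$ with $L=O(B^{29}h^5\delta^{-4})$.*

The proof is in Appendix D. It uses one mechanism in each direction. A change of supplies reaches the higher cells through the exact value functions, and Proposition 1(a) does not degrade with depth. A change of boundary data reaches the lower cells as a small change of distribution in total variation. Its effect on the entire subtree can then be bounded at once.

## 4 Limits of Stability

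**Proposition 3.** *(a) On the unit-length cycle with $N$ odd, the entropic OFT solution has Lipschitz constant at least $N-1$, for every $\epsilon>0$. If $\epsilon\le1/\ln(4N)$, the constant is at least $(N-1)/2$ even on differences of probability vectors. Both bounds persist after opposite flows are cancelled.*

*(b) On the unit-length cycle with $N\ge8$ even, every $(\delta,L)$-stable solver with $0\le\delta\le1/8$ has $L=\Omega(\min\{N,1/\delta\})$.*

*(c) On constant-degree expanders, every map from supplies to feasible flows has Lipschitz constant $\Omega(\log N)$.*

The proof is in Appendix E. Part (c) is a direct consequence of Linial et al. (1995). Since the cost ratio of a linear map equals its Lipschitz constant, the same argument shows that the solver in Theorem 1 cannot in general be linear.

## 5 Conclusion and Future Work

On undirected graphs without capacities, accepting any fixed relative error reduces the instability of OFT from linear to subpolynomial. Three questions remain open. The first is whether a polylogarithmic constant is possible on all graphs, since Theorem 1(a) and Proposition 3(c) do not match. The second is whether a solver with these guarantees can be evaluated by a fast matrix iteration. The third is what stability is possible with capacities or directed edges, neither of which our embedding preserves.

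## A Proof of Theorem 2

### A.1 Construction

Write $\mathcal B(x,r)$ for the closed ball. Take parameters $0<\eta\le1/2$, $R\ge1$ and an integer $\kappa\ge1$. Put

$$b=e^RN^{1/\kappa}/\eta,\qquad \Delta_j=b^{-j}\operatorname{diam}(G).$$

Let $h$ be the first $j$ for which $\Delta_j$ is smaller than every positive distance. Then $h\le1+\ln\Phi$.

At each level $j=1,\dots,h$, choose a uniformly random ordering of $\mathcal V$. Independently, choose $\rho$ with $\ln(\Delta_j/\rho)$ uniform on $[0,R]$. The $i$-th node receives the radius $\rho\, i^{-1/\kappa}$, which lies in the window

$$I_j=[\Delta_{j+1}/\eta,\ \Delta_j].$$

Different windows are separated by a factor of at least 2.

The *center* of $x$ at level $j$ is the first node whose ball contains $x$. Denote the radius of that ball by $r_j(x)$. Two nodes share a level-$j$ cell if their centers agree at levels $1,\dots,j$. The level-$h$ cells are singletons.

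The root gets one arbitrary portal. A cell with center $u$ and radius $r$ gets the portal $u$, together with a maximal set of *eligible* nodes of $\mathcal B(u,r)$ at pairwise distances greater than $2\eta r$. We use one of three rules.

- **None:** no node is eligible.
- **All:** every node is eligible.
- **Heavy:** $p$ is eligible if $|\mathcal B(p,\eta r)|\ge|\mathcal B(u,2r)|/A$, for a parameter $A>1$.

Under the heavy rule, the balls $\mathcal B(p,\eta r)$ around the chosen eligible nodes are disjoint and lie in $\mathcal B(u,2r)$. So a cell has at most $A+1$ portals.

A level-$(j-1)$ cell gets the toll $\Delta_{j+1}$. The nodes of its band are within distance $6\Delta_{j-1}$ of each other. Hence its lengths are at most $7b^2$ times the toll.

### A.2 The Detour of a Pair

Fix $x\ne y$ and put $\lambda=d(x,y)$. Under the heavy rule, call a radius $r$ *bad* if

$$|\mathcal B(v,3r)|>A\,|\mathcal B(v,\eta^2r)|\quad\text{for some }v\in\{x,y\}.$$

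Under the rule "none" every radius is bad, and under the rule "all" no radius is bad. Put $\omega(r)=\eta+\mathbf 1[r\text{ is bad}]$.

Let $j$ be the first level at which the centers of $x$ and $y$ differ. The earlier of the two centers has radius $r=\max\{r_j(x),r_j(y)\}$, and its ball contains exactly one of $x,y$. Let $a_i(v)$ be the distance from $v$ to the nearest portal of its level-$i$ cell. Always $a_i(v)\le r_i(v)$.

If $r$ is not bad, then $a_j(v)\le2\eta r$ for both $v\in\{x,y\}$. This is clear if $r_j(v)\le\eta r$. Otherwise $v$ is eligible in its cell, and maximality gives the claim. Indeed, under the heavy rule its center $u$ satisfies

$$|\mathcal B(u,2r_j(v))|\le|\mathcal B(v,3r)|\le A|\mathcal B(v,\eta^2r)|\le A|\mathcal B(v,\eta r_j(v))|.$$

Now climb from $x$ through its nearest portals up to level $j$, cross one edge, and descend to $y$ in the same way. The tolls on this path total at most $3\Delta_{j+1}$. Also $\sum_{i>j}\Delta_i\le2\Delta_{j+1}$ and $\Delta_{j+1}\le\eta r$. Therefore

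$$d_H(x,y)-\lambda\le2\sum_{i\ge j}\big(a_i(x)+a_i(y)\big)+3\Delta_{j+1}\le19\,r\,\omega(r).$$

It follows that $d_H(x,y)-\lambda\le19(Y_x+Y_y)$, where $Y_y$ is defined symmetrically to

$$Y_x=\sum_j r_j(x)\,\omega(r_j(x))\,\mathbf 1[\text{the ball of the level-}j\text{ center of }x\text{ misses }y].$$

### A.3 The Expected Detour

**Radii at most $2\lambda$.** Fix the ordering at level $j$. As $\rho$ increases, the index of the center of $x$ cannot increase. So $\ln r_j(x)-\ln\rho$ is nondecreasing in $\rho$, and $\ln r_j(x)$ has density at most $1/R$. The windows are disjoint. Hence these radii contribute at most $2\lambda\sup\omega/R$ to $\mathbb EY_x$.

**Radii larger than $2\lambda$.** Put $d_u=d(x,u)$ and $n_u=|\mathcal B(x,2^{1/\kappa}d_u)|$. Suppose that $u$ is the center of $x$, with radius $r>2\lambda$, and that its ball misses $y$. Then $u\ne x$ and

$$d_u\le r<d_u+\lambda<2d_u .\tag{6}$$

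For a given $u$, this is possible at no more than one level. Given the ordering, it has probability at most $\lambda/(Rd_u)$.

Moreover, if $u$ has index $i$, then every node of index at most $i/2$ has radius at least $2^{1/\kappa}d_u$. None of these nodes can lie in $\mathcal B(x,2^{1/\kappa}d_u)$, since it would cover $x$. This last condition involves only the ordering. As $n_u\ge2$, its probability is at most

$$\frac1N\sum_{i=1}^N\Big(1-\frac{n_u-1}{N-1}\Big)^{\lfloor i/2\rfloor}\le\frac2{n_u-1}\le\frac4{n_u}.$$

Let $\omega_u$ be the supremum of $\omega$ on $[d_u,2d_u)$. Combining the two ranges of radii,

$$\mathbb EY_x\le\frac{\lambda}{R}\Big(2\sup\omega+8\sum_{u\ne x}\frac{\omega_u}{n_u}\Big).\tag{7}$$

Ordering the nodes by their distance from $x$ shows that $\sum_{u\ne x}1/n_u\le\ln N$.

**Bad radii under the heavy rule.** Suppose $d_u\in[2^i,2^{i+1})$ and $[d_u,2d_u)$ contains a bad radius. Then $|\mathcal B(v,12\cdot2^i)|>A|\mathcal B(v,\eta^22^i)|$ for some $v\in\{x,y\}$. Put $q=\lceil\log_2(12/\eta^2)\rceil$. Telescoping in each residue class modulo $q$ shows that at most $2q\ln N/\ln A$ integers $i$ have this property.

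Each such dyadic range splits into $\kappa$ shells of ratio $2^{1/\kappa}$. For $u$ in a shell, $n_u$ is at least the number of nodes in that shell. So each shell contributes at most 1 to $\sum1/n_u$, and

$$\sum_{u\ne x}\frac{\omega_u}{n_u}\le\eta\ln N+\frac{2\kappa q\ln N}{\ln A}.\tag{8}$$

### A.4 Choice of Parameters

Let $C_1$, and then $C_2$, be sufficiently large absolute constants.

For (c), use the rule "none" with $\eta=1/2$, $\kappa=1$ and $R=C_1\delta^{-1}\ln N$. By Eq. 7, the expected detour is at most $\delta\lambda$. Also $b=N^{O(1/\delta)}$.

For (b), use the rule "all" with $\eta=\delta/(C_1\ln N)$, $R=1$ and $\kappa=\lceil\ln N\rceil$. Then $\omega\equiv\eta$, so Eq. 7 again suffices. Here $b\le e^2/\eta$, and a cell has $\eta^{-O(k)}$ portals by the doubling property.

For (a), keep this $\eta$, and note that $\ln(1/\eta)=O(\Lambda)$. If $C_2\Lambda>\ln N$, use the construction for (b), in which a cell has at most $N\le e^{O(\Lambda)}$ portals. Otherwise use the heavy rule with

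$$R=C_2\Lambda,\qquad A=e^R,\qquad\kappa=\lceil(\ln N)/R\rceil\le2(\ln N)/R .$$

By Eqs. 7 and 8 and $R\le\ln N$, the expected detour divided by $\lambda$ is

$$O\Big(\eta\ln N+\frac{\ln(1/\eta)\ln^2N}{R^3}\Big)\le\delta .$$

Finally, $\ln b\le2R+\ln(1/\eta)$, so the width $\max\{A+1,7b^2\}$ is $e^{O(\Lambda)}$.

In every case the tolls are deterministic, so only finitely many hierarchies occur. ∎

## B Proof of Proposition 1

**(a)** Route each difference $\sigma_c-\sigma'_c$ along the edge between $o_c$ and the base portal of the parent of $c$. Route $z-z'$ directly in the band of $C$. The total cost is at most the stated bound.

**(b)** The first claim holds because $\bar\beta_{\rm root}=\mathbf s$. For the second, let $c$ be a child of $C$, and consider the set of portals of $c$ and its descendants. Every feasible flow sends at least $|\sigma_c|$ across the boundary of this set. The boundary edges lie in the band of $C$ and have length at least $t_C$. Each edge of that band is counted for at most two children.

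**(c)** Let $W_d$ be the transport norm on portals for the pseudometric $d$. A flow with supply $y$ has total edge flow at least $\|y\|_1/2$. An optimal direct coupling of $y^+$ and $y^-$ attains this bound. Hence

$$T_C(y)=W_d(y)+\tfrac12t_C\|y\|_1 .$$

By (a), $V_c(0)\le B\|\sigma\|_c$ and $V_c(z_c)\ge W_d(z_c)-B\|\sigma\|_c$.

Replace $z_c$ by $0$ in a minimizer. The term $W_d(y)$ increases by at most $W_d(z_c)$. The restriction of $y$ to $\Pi_c$ changes from $\sigma_c\mathbf 1_{o_c}+z_c$ to $\sigma_c\mathbf 1_{o_c}$. Minimality therefore gives

$$\tfrac12t_C\big(\|z_c\|_1-2|\sigma_c|\big)\le2B\|\sigma\|_c ,$$

which implies the claim. ∎

## C Proof of Proposition 2

We work with $t_C=1$, so that $1\le\ell_{pq}\le B$. Since $n\le2BN$ and $B\ge20\ln N$, we have $\ln(10n^2)\le B$. Also

$$M\le5B^2(\|\sigma\|_C+\|z\|_1),\qquad\sum_pm_p=2M.$$

If $M=0$, the inputs and outputs vanish and Eq. 4 is trivial. Assume $M>0$ in C.1–C.3.

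### C.1 Properties of the Objective

The function $U_c$ is convex, $\mu_c$-Lipschitz in $\ell_1$, and unchanged by adding a constant to $\varphi$. Its gradient, where it exists, is the maximizer in its definition. Thus $\bar U_c$ is continuously differentiable, and its gradient is the expected maximizer. In particular, $z_c\in Z_c$ and $\|z_c\|_\infty\le\mu_c$. Integrating in one coordinate gives

$$\partial_p\bar U_c(\varphi)=\frac{\mathbb E[U_c(\varphi+\xi)\mid\xi_p=\gamma]-\mathbb E[U_c(\varphi+\xi)\mid\xi_p=-\gamma]}{2\gamma}.\tag{9}$$

For a leaf, $U_c=0$. For an internal child, linear programming duality gives

$$U_c(\varphi)=\min_\psi\Big\{\langle\psi,\bar\beta_c\rangle+\mu_c\sum_{p\in\Pi_c}|\varphi_p-\psi_p|\Big\},$$

where $\psi$ ranges over the 1-Lipschitz functions on $H_c$. These functions form a lattice, and the expression is submodular in $(\varphi,\psi)$. Taking the pointwise maximum and minimum of two minimizers shows that $U_c$ is submodular. So is its average $\bar U_c$.

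Let $J_0$ be $J$ without its last term. Each $f_{pq}$ is a convex function of a difference of coordinates, hence submodular. So $J_0$ is convex, submodular and unchanged by adding constants.

The function $J_0$ is also bounded below, because $U_c\ge-V_c(0)$ and the exponential terms dominate the linear one. The last term of $J$ is strictly convex and coercive. Hence $J$ has a unique minimizer $\varphi$.

### C.2 Bounds at the Minimizer

Put $y=\beta_C-z+\sum_cz_c$, so that $|y_p|\le2m_p^0$. Let $\mathrm{out}_p$ and $\mathrm{in}_p$ be the outflow and inflow of $f$ at $p$. The condition $\nabla J=0$ reads

$$\mathrm{out}_p-\mathrm{in}_p=y_p+e_p .$$

Thus $\sum_pe_p=0$, the flow $g$ has supply $y$, and $|\mathrm{out}_p-\mathrm{in}_p|\le3m_p$.

Let $S=\sum f_{pq}$. For $q\ne r$, the triangle inequality gives $f_{qp}f_{pr}\le(M/n^2)f_{qr}$. Also $f_{qp}f_{pq}\le(M/n^2)^2$. Summing over $q$ and $r$,

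$$\mathrm{in}_p\,\mathrm{out}_p\le M(S+M)/n^2 .$$

Hence $\max\{\mathrm{in}_p,\mathrm{out}_p\}\le3m_p+\sqrt{M(S+M)}/n$. Summing over $p$ gives $S\le6M+\sqrt{M(S+M)}$. Therefore

$$S\le10M,\qquad\max\{\mathrm{in}_p,\mathrm{out}_p\}\le7m_p .\tag{10}$$

From $f_{pq}\le10M$ we obtain

$$\varphi_q-\varphi_p\le\ell_{pq}+\gamma\ln(10n^2)\le\ell_{pq}+\gamma B .\tag{11}$$

Since $\sum_pe_p=0$, we have $\min\varphi\le0\le\max\varphi$. Hence $\|\varphi\|_\infty\le2B$.

### C.3 Proof of Eq. 4

Let $(z_c^*)$ minimize Eq. 2, and let $y^*$ be the corresponding supply in the band. By Proposition 1(c), $z_c^*$ is a competitor in the definition of $U_c(\varphi+\xi)$. Compare it with the maximizer, take expectations, and use the convexity of $V_c$. This gives

$$\sum_cV_c(z_c)\le\sum_cV_c(z_c^*)+\langle\varphi,y-y^*\rangle+2\gamma M .$$

Next, $\ell_{pq}=\varphi_q-\varphi_p-\gamma\ln(f_{pq}n^2/M)$. Using $-x\ln(x/\nu)\le\nu$ and $\langle\varphi,e\rangle\ge0$, we get

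$$\|f\|\le-\langle\varphi,y+e\rangle+\gamma M\le-\langle\varphi,y\rangle+\gamma M .$$

An optimal flow for $y^*$ is a direct coupling of mass $\|y^*\|_1/2\le M$. So Eq. 11 gives

$$T_C(y^*)\ge-\langle\varphi,y^*\rangle-\gamma BM.$$

Finally, routing the leaks costs at most $2\gamma BM$. The total excess over $V_C(z)$ is at most $(3+3B)\gamma M\le4\gamma BM$, which proves Eq. 4.

### C.4 Proof of Eq. 5

Put $\theta_c=|\sigma_c-\sigma_c'|+\|\sigma-\sigma'\|_c$ and $\theta=\sum_c\theta_c+\|z-z'\|_1$. From the definitions,

$$|\mu_c-\mu_c'|\le4B\theta_c,\qquad|M-M'|\le5B^2\theta,\qquad\|m-m'\|_1\le10B^2\theta .$$

If $\max\{M,M'\}\le10B^2\theta$, the claim follows from $\|g\|\le12BM$ and $\sum_c\|z_c\|_1\le M$. Otherwise $M$ and $M'$ are positive and within a factor 2 of each other.

**Step 1: $\varphi'$ is nearly stationary for $J$.** Consider potentials of sup norm at most $3B$. For these, the objective defining $U_c$ is $4B$-Lipschitz in $x$ with respect to $\ell_1$. Scaling a maximizer into the smaller of the two boxes moves it by at most $B|\mu_c-\mu'_c|$ in $\ell_1$. Together with Proposition 1(a), this gives $|U_c-U'_c|\le17B^3\theta_c$ on such potentials. By Eq. 9,

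$$\|\nabla\bar U_c(\varphi')-\nabla\bar U'_c(\varphi')\|_1\le17B^4\theta_c/\gamma .\tag{12}$$

The other parts of $\nabla J(\varphi')-\nabla J'(\varphi')$ are the linear, edge and leak terms. Their $\ell_1$ norms are at most $2\theta$, $20|M-M'|$ and $\gamma\|m-m'\|_1$, where the second bound uses Eq. 10. Since $\nabla J'(\varphi')=0$,

$$\|\nabla J(\varphi')\|_1=O(B^4\theta/\gamma).$$

**Step 2: the potentials are close.** By submodularity, $\partial_pJ_0$ is nonincreasing in every coordinate other than $p$. By invariance under constants, $\sum_p\partial_pJ_0=0$. Let $X=\{p:\varphi'_p>\varphi_p\}$ and $\chi=\max\{\varphi,\varphi'\}$. Then

$$\sum_{p\in X}\partial_pJ_0(\varphi')\ge\sum_{p\in X}\partial_pJ_0(\chi)=-\sum_{p\notin X}\partial_pJ_0(\chi)\ge-\sum_{p\notin X}\partial_pJ_0(\varphi)=\sum_{p\in X}\partial_pJ_0(\varphi).$$

The same argument applies with $\varphi$ and $\varphi'$ exchanged. Adding the two inequalities and using $\nabla J(\varphi)=0$, we obtain

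$$\gamma\sum_pm_p\,\big|\tanh(\varphi'_p/B)-\tanh(\varphi_p/B)\big|\le\|\nabla J(\varphi')\|_1 .$$

The derivative of $\tanh$ is at least $1/15$ on $[-2,2]$. Also, replacing $m$ by $m'$ changes $\sum_pm_p|\varphi_p-\varphi_p'|$ by at most $4B\|m-m'\|_1$. Hence

$$\sum_p(m_p+m_p')\,|\varphi_p-\varphi'_p|=O(B^5\gamma^{-2}\theta).\tag{13}$$

**Step 3: the outputs are close.** For positive numbers, $|a-a'|\le(a+a')\,|\ln(a/a')|$. With Eq. 10, this gives

$$\sum_{p\ne q}|f_{pq}-f'_{pq}|\le O(|M-M'|)+\frac{14}\gamma\sum_p(m_p+m'_p)|\varphi_p-\varphi_p'|=O(B^5\gamma^{-3}\theta).$$

The same bound holds for

$$\|e-e'\|_1\le\|m-m'\|_1+\sum_pm_p|\varphi_p-\varphi'_p|.$$

Multiplying by the maximum length $B$ gives the required bound on $\|g-g'\|$.

Finally, Eqs. 9 and 12 give

$$\|z_c-z'_c\|_1\le\frac{B\mu_c}\gamma\sum_{p\in\Pi_c}|\varphi_p-\varphi_p'|+\frac{17B^4\theta_c}\gamma .$$

Since $\mu_c\le m_p$ on $\Pi_c$, summing over $c$ and using Eq. 13 completes the proof. ∎

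## D Proofs of Theorems 3 and 1

### D.1 Proof of Theorem 3

**Feasibility.** By Eq. 5 and induction, $F_C$ is continuous in $z$, so the expectations in Algorithm 1 exist. Since $\mathbb E\zeta_c=0$, induction also shows that $F_C(z)$ is a flow with supply $\bar\beta_C-z$.

**Cost.** Call $z$ *admissible* for an internal cell $C$ if $t_C\|z\|_1\le6B^2w_C$. Every argument passed to an internal child is admissible, because

$$t_C\|z_c+\zeta_c\|_1\le4B^2w_c+2B\gamma w_c\quad\text{and}\quad t_c\le t_C .$$

Let $h_C$ be the height of $C$. We claim that, for admissible $z$,

$$\|F_C(z)\|\le V_C(z)+150\,\gamma B^5h_Cw_C .\tag{14}$$

There are three sources of error. The band contributes at most $140\gamma B^5w_C$, by Eq. 4. Adding the vectors $\zeta_c$ increases $\sum_cV_c$ by at most $2\gamma B^2w_C$, by Proposition 1(a). The children contribute at most $150\gamma B^5(h_C-1)\sum_cw_c$, by induction. Since $\sum_cw_c\le w_C$, Eq. 14 follows.

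At the root, Eq. 14 and Proposition 1(b) give $\|F_{\rm root}(0)\|\le(1+\delta)W_H(\mathbf s)$. For any admissible $z$, Eq. 14 and Proposition 1(a) also give

$$\|F_C(z)\|\le8B^3w_C .\tag{15}$$

**Stability.** We claim that there is $L_0=O(B^9\gamma^{-4})$ such that, for all $\sigma,\sigma'$ and every common argument $z$,

$$\|F_C(z)-F_C'(z)\|\le L_0\,h_C\,\|\sigma-\sigma'\|_C .\tag{16}$$

Fix an internal child $c$. If $w_c=w'_c=0$, both of its flows vanish. Otherwise, couple $X=z_c+\zeta_c$ and $X'=z'_c+\zeta'_c$ so that they agree with the largest possible probability. Comparing the uniform distributions one coordinate at a time gives

$$\Pr[X\ne X']\le\frac{\|z_c-z_c'\|_1+2B|\alpha_c-\alpha_c'|}{2\max\{\alpha_c,\alpha_c'\}} .$$

When $X=X'$, use the induction hypothesis. When $X\ne X'$, bound both flows by Eq. 15. Since $\alpha_c=\gamma w_c/t_C$, this yields

$$\|\mathbb EF_c(X)-\mathbb EF_c'(X')\|\le L_0(h_C-1)\|\sigma-\sigma'\|_c+\frac{8B^3}{\gamma}\,t_C\|z_c-z_c'\|_1+16B^4|w_c-w'_c| .$$

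Sum over $c$ and add $\|g-g'\|$. The first terms total at most $L_0(h_C-1)\|\sigma-\sigma'\|_C$. By Eq. 5, all remaining terms total $O(B^9\gamma^{-4})\|\sigma-\sigma'\|_C$, with a constant independent of $L_0$. This proves Eq. 16.

At the root, Proposition 1(b) applied to $\mathbf s-\mathbf s'$ gives the Lipschitz constant $2hL_0=O(B^{29}h^5\delta^{-4})$. ∎

### D.2 Proof of Theorem 1

**Returning to $G$.** Replace each edge of $H$ by a fixed shortest path in $G$ between the underlying nodes. This operation is linear, does not increase $\|\cdot\|$, and maps feasible flows to feasible flows.

Routing an optimal flow of $G$ edge by edge in $H$ shows that $\mathbb EW_H\le(1+\delta)W$ for the hierarchies of Theorem 2. Suppose each $H$ has a $(\delta,L)$-stable solver. Averaging these solvers over $H$ gives a feasible map on $G$ with cost ratio at most $(1+\delta)^2$ and Lipschitz constant at most $2L$.

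Apply this with Theorems 2 and 3, using $\delta/3$ in place of $\delta$. Theorem 2(b) gives part (b). Theorem 2(a) gives

$$L\le e^{O(\Lambda)}(1+\ln\Phi)^5 .\tag{17}$$

**Removing the aspect ratio.** Take the hierarchy of Theorem 2(c), with accuracy $\delta/3$. Every $Z_C$ is $\{0\}$, so Eq. 2 becomes

$$W_H(\mathbf s)=\sum_CT_C(\beta_C),$$

where each $\beta_C$ is linear in $\mathbf s$.

Each band has at most $N+1$ nodes and aspect ratio $N^{O(1/\delta)}$. By Eq. 17, it has a $(\delta/3,L)$-stable solver with

$$L\le e^{O(\Lambda)}(\delta^{-1}\ln N)^5=e^{O(\Lambda)}.$$

A band with two nodes is solved exactly by its single edge. Apply these solvers to the vectors $\beta_C$ and add the flows. The displayed identity, used for $\mathbf s$ and for $\mathbf s-\mathbf s'$, shows that the sum is a $(\delta/3,L)$-stable solver on $H$. Returning to $G$ as above proves part (a). ∎

## E Proof of Proposition 3

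**(a)** Self-flows of fixed size do not affect the other entries of the entropic solution. On the edges, that solution has the form $\mathbf P_{ij}=Ke^{(\varphi_j-\varphi_i)/\epsilon}$ with $K=e^{-1/\epsilon}$. So the net clockwise flows $x_e$ satisfy

$$\sum_e\operatorname{arsinh}\big(x_e/(2K)\big)=0 .$$

Put supply $\mu$ at one node, and demand $\mu/2$ at each end of the opposite edge $e_0$. By symmetry, $x_{e_0}=0$ and $|x_e|=\mu/2$ on the other edges.

Now add supply $\theta$ at the tail of $e_0$ and demand $\theta$ at its head. This perturbation has norm $|\theta|$. The flow on $e_0$ becomes $\theta+c(\theta)$, and every other $x_e$ increases by the same amount $c(\theta)$. Differentiating the displayed identity at $\theta=0$ gives

$$\frac{1+c'(0)}{2K}+\frac{(N-1)\,c'(0)}{\sqrt{\mu^2/4+4K^2}}=0 .$$

The Lipschitz constant is therefore at least

$$(N-1)|c'(0)|\ge\frac{N-1}{1+4(N-1)K/\mu}.$$

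Let $\mu\to\infty$ for the first claim, and take $\mu=1$ for the second. Only net flows were used, so cancellation changes nothing.

**(b)** Number the nodes clockwise from $0$, and let $j=\max\{1,\lceil\delta N\rceil\}\le N/4$. Let $\mathbf s$ and $\mathbf s'$ send one unit from node $0$ to node $N/2-j$ and to node $N/2+j$, respectively.

In either case, a flow that sends a net amount $\lambda$ the long way costs at least $N/2-j+2j\lambda$. So near-optimality forces $\lambda\le\delta N/(4j)\le1/4$. The two net flows then differ by at least $1/2$ on each of the first $N/2-j\ge N/4$ edges. Since $W(\mathbf s-\mathbf s')=2j$, we get $L\ge N/(16j)$.

**(c)** Feasibility implies $\|F(\mathbf s)-F(\mathbf s')\|\ge W(\mathbf s-\mathbf s')$. Hence, for a fixed node $o$, the map $x\mapsto F(\mathbf 1_x-\mathbf 1_o)$ embeds $(\mathcal V,d)$ into $\ell_1$ with distortion at most $L$. Every embedding of a constant-degree expander into $\ell_1$ has distortion $\Omega(\log N)$ (Linial et al., 1995). ∎
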